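\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Claim}{Claim}
\newtheorem{Def}{Definition}
\newenvironment{proof}{\noindent\textbf{Proof }}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\im}{\mathrm{Im}\,}

\begin{document}
\title{Optimal quantum sampling of correlated strategies\\ in random games with many players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kerenidis and Zhang gave a quantum protocol that lets two players sample a joint strategy without a mediator. An honest player keeps almost all of her correlated equilibrium payoff whatever her opponent does, if a detected attempt to cheat counts as a win for her. They remarked that the protocol extends to $k$ players. How much can an honest player be guaranteed when the other $k-1$ collude?

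We answer this question, as $k\to\infty$, for games with $e^{Rk}$ outcomes and independent, identically distributed payoffs in $[0,1]$. We give an exact formula for the best guarantee. It is attained by a two-round protocol whose honest runs fail with exponentially small probability. No quantum protocol does better, even if it has arbitrarily many rounds and fails almost always.

We also find the classical value. For uniform payoffs, quantum communication is strictly better. For payoffs in $\{0,1\}$, the quantum and classical values coincide. In particular, for every $p\le1/3$ there are games with a correlated equilibrium that pays $p+o(1)$ to every player, in which the best quantum guarantee is $2p/\ln(1/p)+o(1)$. In these games the multiparty form of Kitaev's bound does not exclude a guarantee of the full payoff.

The main tool is a sum of Kitaev-type products from which the small terms are removed in a way that preserves operator monotonicity.
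\end{abstract}

\section{Introduction}

A group of people who must take a common decision can often treat everybody fairly only by drawing lots. In game theory this is modelled by a correlated equilibrium \cite{Aum74}, in which a trusted mediator samples a joint strategy. Without a mediator the players have to sample it themselves, and each must worry that the others will rig the draw.

As an example, take the Battle of the Sexes with $k$ friends and $m$ destinations. If all friends travel to destination $s$, then friend $i$ gets $u_i(s)\in[0,1]$. If they split up, everybody gets $0$.
\begin{center}
\begin{tabular}{|r|c|c|c|c|}\hline
 & Friend 1 & Friend 2 & Friend 3 & Friend 4\\\hline
Athens & 1&1&0&0\\\hline
Berlin & 0&1&1&0\\\hline
Cairo & 0&0&1&1\\\hline
Dublin & 1&0&0&1\\\hline
\end{tabular}
\end{center}
Every distribution on common destinations is a correlated equilibrium, so the only difficulty is to sample it. In the table, a mediator who picks a uniform destination gives each friend $1/2$.

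For two players, Dodis, Halevi and Rabin \cite{DHR00} replaced the mediator by a computationally secure protocol. Kerenidis and Zhang \cite{KZ11} introduced an unconditional primitive, \emph{Correlated Strategy Sampling}, and built it from Mochon's quantum weak coin flipping \cite{Moc07}. It requires that a cheater gains at most $\varepsilon$ and that an honest player loses at most $\varepsilon$. As in weak coin flipping, a player who detects cheating may output the joint strategy she likes best. Their paper closes with the remark that the protocol and its analysis carry over to $k$ players.

We study how far the second requirement can be carried over. Say that a protocol \emph{guarantees} $g$ to a player if her expected payoff is at least $g$ whenever she is honest, whatever all the others do together. An abort counts as payoff $1$. Some games allow perfect guarantees: a leader can be elected with arbitrarily small bias \cite{AS10,Gan09}. The strongest published obstruction that we know of is Kitaev's bound, in the multiparty form of Ambainis, Buhrman, Dodis and R\"ohrig \cite{ABDR04}. If the honest outcome is $s$ and player $i$ is guaranteed $g_i$, then their argument gives
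\begin{equation}\label{product}
\prod_{i\in S}(1-g_i)\ \ge\ \E\prod_{i\in S}(1-u_i(s))\qquad\text{for every set $S$ of players.}
\end{equation}
With two destinations, each liked by one half of the friends, this limits a common guarantee to $1-2^{-2/k}$. In a typical game with many outcomes, however, the losses of different players are almost independent, and (\ref{product}) may give no obstruction at all.

In this paper we determine the best guarantee in such games. Let there be $e^{Rk}$ outcomes, and let the \emph{losses} $1-u_i(s)$ be independent with distribution $P$. Besides the Battle of the Sexes, this covers random strategic games with $n$ strategies per player, where $R=\ln n$. For a pair of random variables $X>0$ and $Y\in[0,1]$ with joint law $Q$, let $D(Q)$ be the relative entropy of $Q$ with respect to $Q_X\times P$. Put
\begin{align}
L_{\rm q}(P,R)&=\inf\{\E X:\ D(Q)\le R,\ \ \E[Y/X\mid Y]\le1\},\label{Lq}\\
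L_{\rm c}(P,R)&=\inf\{\E X:\ D(Q)\le R,\ \ Y\le X\}.\label{Lc}
\end{align}

\begin{Thm}
Fix $P$ and $R>0$, and let $k\to\infty$. Among quantum protocols whose honest runs succeed with probability at least $1/2$, the best guarantee common to all players converges in probability to $1-L_{\rm q}(P,R)$. Among such classical protocols it converges to $1-L_{\rm c}(P,R)$.
\end{Thm}

The classical protocol is simple. Each player announces a random threshold $X$, one player looks for an outcome that meets all thresholds, and each player checks that her loss $Y$ is at most her threshold. In the quantum protocol the threshold is sent in superposition. The loss then only has to be at most the \emph{harmonic mean} of the thresholds that remain in superposition once the outcome is chosen.

The main work is to prove that nothing else helps. Suppose that each payoff is $1$ with probability $p$ and $0$ otherwise, and that $R<\ln(1/p)$. Then both guarantees equal $R/\ln(1/p)$, so the quantum advantage of the two-player case disappears. For $R=2p$ and small $p$, the players can secure only a $2/\ln(1/p)$ fraction of what the uniform correlated equilibrium pays, although (\ref{product}) would allow all of it (Corollary~\ref{zeroone}). For payoffs uniform on $[0,1]$, on the other hand, quantum protocols are strictly better for every $R$ (Corollary~\ref{uniform}).

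We now compare our methods with earlier work. Tracking a protocol through operator monotone functions of dual variables is Kitaev's idea, developed in \cite{Moc07}. Our Claim~\ref{potential} is the direct $k$-variable version, and its classical half is a martingale argument in the style of \cite{AH86}. Miller \cite{Mil20} combined this formalism with complex analysis to bound the number of rounds of weak coin flipping. What is new here is the function that we track. The bound (\ref{product}) corresponds to a product of the variables. We take one product for each outcome, add them up, and cut off those that are small compared with a baseline. In general a cutoff destroys operator monotonicity. In a random game, however, only a constant number of terms can be near the cutoff at any point, and the baseline absorbs their effect.

Our protocol follows the pattern of Spekkens and Rudolph \cite{SR02}, and its analysis uses Wyner's soft covering argument \cite{Wyn75,Cuf13}. Protecting an honest player's payoff is called maximin fairness in \cite{CGL18}; that line of work, which includes many-sided sampling \cite{TWS24}, uses computational assumptions. Classical random selection against a dishonest majority, with preferences unknown to the protocol, is studied in \cite{GVZ06}.

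Three remarks delimit the result. First, the remark in \cite{KZ11} does not specify coalitions. We take the adversary of \cite{AS10,Gan09}, namely all players but one, and our lower bound says nothing against a Nash equilibrium in which only one player deviates.

Second, we treat only the guarantee to honest players. The lower bound therefore also holds for protocols that limit a cheater's gain. We do not claim that our protocols limit it.

Third, the honest runs of our two-round protocols fail with exponentially small probability, while those in \cite{KZ11} never fail. The lower bound covers both kinds. For payoffs in $\{0,1\}$ we also match it with a quantum protocol that never fails.

\section{Preliminaries}

\subsection{Game Theory}

There are $k$ players and a set $[m]$ of joint strategies to choose from, called \emph{outcomes}. Player $i$ has a publicly known payoff $u_i(s)\in[0,1]$ and \emph{loss} $\ell_i(s)=1-u_i(s)$. Logarithms and entropies are natural.

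\begin{Def}
Let $P$ be a distribution on $[0,1]$ and let $R>0$. The \emph{random game} $G_k(P,R)$ has $m=\lfloor e^{Rk}\rfloor$ outcomes, and its $km$ losses are independent with distribution $P$.
\end{Def}

The game is drawn first, and a protocol may depend on it arbitrarily. ``With high probability'' means with probability tending to $1$ over the game as $k\to\infty$. Constants may depend on everything except $k$ and the game drawn.

We call $Q$ \emph{feasible} if it meets the constraints in (\ref{Lq}), or those in (\ref{Lc}) in the classical case. Taking $X=1$ and $Y\sim P$ shows that $L_{\rm q}\le L_{\rm c}\le1$. For finitely supported $Q$ we have
\[
D(Q)=\E\ln\frac{Q(Y|X)}{P(Y)}=-H(Y|X)-\E\ln P(Y),
\]
which is convex in $Q$.

\subsection{Cryptography}

We use the standard model of \cite{ABDR04}, which includes pairwise quantum channels, broadcast and private coins.

\begin{Def}
A \emph{quantum sampling protocol} has finite-dimensional private registers $\mathcal H_1,\dots,\mathcal H_k$ and a message register $\mathcal M$, all initially in the state $|0\rangle$. In step $t=1,\dots,T$, a specified player $i_t$ applies a unitary $U_t$ to $\mathcal H_{i_t}\otimes\mathcal M$. Then each player $i$ applies a projective measurement $\{\Pi_{i,o}\}$ to $\mathcal H_i$ and outputs $o_i\in[m]\cup\{\bot\}$.

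In a \emph{classical sampling protocol} the players have private coins and send finitely many messages from finite alphabets, one at a time and on a fixed schedule, before they output.
\end{Def}

\begin{Def}
The \emph{success probability} of a protocol is the probability that $o_1=\dots=o_k\ne\bot$ when all players are honest. Set $\ell_i(\bot)=0$. The \emph{risk} $L_i$ of player $i$ is the supremum of $\E[\ell_i(o_i)]$ when she is honest and an unbounded adversary controls everything outside her private register. Her \emph{guarantee} is $1-L_i$.
\end{Def}

The protocols of \cite{KZ11} succeed with probability $1$ and never output $\bot$. Conversely, a player can replace $\bot$ by her favourite outcome. If $0$ is in the support of $P$, then with high probability this changes every risk by $o(1)$.

A function $f$ on $[0,\infty)$ is \emph{operator monotone} if $0\preceq A\preceq B$ implies $f(A)\preceq f(B)$ for matrices of every size. We need the following facts from Loewner's theory. Let $\Omega=\mathbb C\setminus(-\infty,0]$.

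\begin{Prop}[{\cite[Chapter V]{Bha97}}]\label{loewner}
Let $f:[0,\infty)\to\mathbb R$ be continuous. If $f$ extends holomorphically to $\Omega$ with $\im f(z)\ge0$ for $\im z>0$, then $f$ is operator monotone. If $f$ is operator monotone, then it is nondecreasing and concave.
\end{Prop}

Mochon's theorem is used only in the final remark of Section~\ref{procedure}.

\begin{Prop}[\cite{Moc07}]\label{mochon}
For every $\varepsilon>0$ there is a two-party quantum protocol in which honest parties agree on a uniformly random winner, and an honest party loses with probability at most $1/2+\varepsilon$ against any opponent.
\end{Prop}

\section{The random game}

We first treat distributions $P$ with finite support $\Lambda$. The lower bound starts from a dual solution of (\ref{Lq}) or (\ref{Lc}).

\begin{Def}
A \emph{certificate of value} $L\le1$ consists of a number $\lambda>0$ and functions $\varphi_a$, $a\in\Lambda$, that are holomorphic on $\Omega$ and real and nondecreasing on $(0,\infty)$. They must satisfy $\varphi_a(y)\ge0$ for positive $y\ge a$, and
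\begin{equation}\label{cert}
\sum_{a\in\Lambda}P(a)\,e^{\varphi_a(y)/\lambda}\ \le\ e^{-R}\,e^{(y-L)/\lambda}\qquad\text{for all }y>0 .
\end{equation}
The certificate is \emph{quantum} if $\im\varphi_a(z)\ge0$ for $\im z>0$. It is \emph{classical} if every $\varphi_a$ is concave on $(0,\infty)$.
\end{Def}

Each of the next three statements has a quantum and a classical version. We write $L_*$ for $L_{\rm q}(P,R)$ or $L_{\rm c}(P,R)$ accordingly. In all three, $P$ has finite support and $\varepsilon>0$ is arbitrary.

\begin{Claim}\label{duality}
There is a certificate of value $L_*-\varepsilon$.
\end{Claim}

\begin{Prop}\label{upper}
There is $c>0$ such that, with high probability, some two-round protocol for $G_k(P,R)$ has success probability at least $1-e^{-ck}$ and all risks at most $L_*+\varepsilon$.
\end{Prop}

\begin{Prop}\label{lower}
Suppose there is a certificate of value $L$. Then there is $c>0$ such that, with high probability, in every protocol for $G_k(P,R)$ with success probability at least $e^{-ck}$, at least $ck$ players have risk greater than $L-\varepsilon$.
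\end{Prop}

They are proved in Sections~\ref{dualityproof}, \ref{procedure} and \ref{bound}. They give the main theorem in the following stronger form.

\setcounter{Thm}{0}
\begin{Thm}
For every distribution $P$ on $[0,1]$ and all $R,\varepsilon>0$, there is $c>0$ such that the following hold for $G_k(P,R)$ with high probability.
\begin{enumerate}
\item Some two-round quantum protocol has success probability at least $1-e^{-ck}$ and all risks at most $L_{\rm q}(P,R)+\varepsilon$.
\item In every quantum protocol with success probability at least $e^{-ck}$, at least $ck$ players have risk greater than $L_{\rm q}(P,R)-\varepsilon$.
\end{enumerate}
Both statements hold for classical protocols with $L_{\rm c}$ in place of $L_{\rm q}$.
\end{Thm}

\begin{proof}
For finite support, combine the three statements above. For general $P$, round every loss down to a multiple of a small $\eta>0$, and call the resulting distribution $P'$. This changes each risk of each protocol by at most $\eta$. So it suffices to show
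\[
L_*(P',R)\le L_*(P,R)\le L_*(P',R)+\eta .
\]
If $(X,Y)$ is feasible for $P$, then rounding $Y$ down gives a pair that is feasible for $P'$, by data processing. This is the first inequality.

Now let $(X,Y')$ be feasible for $P'$. Given $Y'=a$, draw $Y$ from $P$ conditioned on $[a,a+\eta)$, independently of $X$. The pair $(X+\eta,Y)$ has the same value of $D$. In the classical case $Y\le X+\eta$. In the quantum case we need $\E[1/(X+\eta)\mid Y'=a]\le1/(a+\eta)$. This is clear for $a=0$. For $a>0$ it follows from $\E[1/X\mid Y'=a]\le1/a$, because $v\mapsto v/(1+\eta v)$ is increasing and concave.
\end{proof}

\begin{Cor}\label{zeroone}
Let each payoff be $1$ with probability $p\in(0,1)$ and $0$ otherwise, and let $R<\ln(1/p)$. Then
\[
1-L_{\rm q}=1-L_{\rm c}=\frac{R}{\ln(1/p)} .
\]
If $p\le1/3$ and $R=2p$, then with high probability the uniform distribution on outcomes pays $p+o(1)$ to each player and satisfies (\ref{product}) with all $g_i=p-o(1)$. Yet the best common guarantee is $2p/\ln(1/p)+o(1)$.
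\end{Cor}

\begin{proof}
Put $b=\ln(1/p)$ and $\gamma=R/b$. With probability $\gamma$ let $X$ be tiny and $Y=0$, and otherwise let $X=1$ and $Y\sim P$. Then $D(Q)=\gamma b=R$, so $L_{\rm q}\le L_{\rm c}\le1-\gamma$.

By Propositions~\ref{upper} and~\ref{lower}, equality follows from a quantum certificate of value $1-\gamma$. Take $\lambda=1/b$, $\varphi_0=0$ and $\varphi_1(y)=(1-1/y)/(1-p)$. The right side of (\ref{cert}) is $pe^{by}$, so (\ref{cert}) says that
\[
h(y)=\ln\frac{p(e^{by}-1)}{1-p}-\frac{b}{1-p}\Big(1-\frac1y\Big)\ge0 .
\]
The function $y^2h'(y)=by^2/(1-e^{-by})-b/(1-p)$ is increasing and vanishes at $y=1$. Hence the minimum of $h$ is $h(1)=0$.

Now let $p\le 1/3$ and $R=2p$, so that $\ln\frac1{1-p}<R<\ln\frac1p$. The number of outcomes at which all players of a set $S$ lose is binomial, with mean $m(1-p)^{|S|}\ge m(1-p)^k$. This is exponentially large in $k$. By Chernoff's bound and a union bound, with high probability all $2^k$ of these numbers are within a factor $1+o(1)$ of their means. This gives both statements about the uniform distribution.
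\end{proof}

\begin{Cor}\label{uniform}
If the payoffs are uniform on $[0,1]$, then $L_{\rm q}<L_{\rm c}=e^{-R}$ for every $R>0$.
\end{Cor}

\begin{proof}
If $Y\le X$, then $D(Q)\ge\E\ln(1/X)\ge-\ln\E X$. Equality holds for $X=e^{-R}$ and $Y$ uniform on $[0,X]$. So $L_{\rm c}=e^{-R}$.

Let $\delta>0$ be small, let $h\le R$ be the binary entropy of $\delta^2$, and let $x=e^{h-R}/(1+\delta)$. Take $Y$ uniform on $[0,x(1+\delta)]$. If $Y\le x$, put $X=x$. If $Y=x(1+t)$ with $t>0$, put $X=2x$ with probability $2t$ and $X=x$ otherwise; then $\E[Y/X\mid Y]=1-t^2$. We have $\pr[X=2x]\le\delta^2$, so $D(Q)=(R-h)+I(X;Y)\le R$. Finally $\E X\le e^{-R}e^h(1+\delta^2)/(1+\delta)$, which is less than $e^{-R}$ because $h=o(\delta)$.
\end{proof}

\subsection{Proof of Claim \ref{duality}}\label{dualityproof}

\emph{Quantum case.} Restrict (\ref{Lq}) to finitely supported $Q$ on $(0,\infty)\times\Lambda$. This is a convex program of value at least $L_{\rm q}$. Its constraints are $D(Q)\le R$ and $\E[(Y/X-1)1_{Y=a}]\le0$ for $a\in\Lambda$. They all hold strictly for $X=2$ and $Y\sim P$, so there are Lagrange multipliers $\lambda_0,b_a\ge0$. With $\varphi_a(y)=b_a(1-a/y)$, this means that
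\[
L_{\rm q}\le\E X+\lambda_0(D(Q)-R)-\E\varphi_Y(X)
\]
for every finitely supported $Q$, feasible or not. Since $D\ge0$, we may replace $\lambda_0$ by $\lambda=\lambda_0+\varepsilon/R>0$ if we replace $L_{\rm q}$ by $L_{\rm q}-\varepsilon$. Now let $X=y$ be constant, and let $\pr[Y=a]$ be proportional to $P(a)e^{\varphi_a(y)/\lambda}$. We get
\[
L_{\rm q}-\varepsilon\le y-\lambda R-\lambda\ln\sum_aP(a)e^{\varphi_a(y)/\lambda},
\]
which is (\ref{cert}). The other conditions on $\varphi_a$ are immediate.

\emph{Classical case.} Let $\eta=\varepsilon/4$. Argue in the same way over finitely supported $Q$ with $Y\le X$, under the single constraint $D(Q)\le R$. This gives $\lambda>0$ with $L_{\rm c}-\eta\le\E X+\lambda(D(Q)-R)$ for all such $Q$. Taking $X=y$ and $Y\sim P$ conditioned on $[0,y]$ gives
\[
P([0,y])\le e^{-R}e^{(y-L_{\rm c}+\eta)/\lambda},
\]
which also holds when the left side is $0$. Put $\varphi_a(y)=\eta(1-e^{b(a-y)})$ with $b>0$. This is increasing, concave, and nonnegative for $y\ge a$. Splitting the sum at $a=y+\eta$,
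\[
\sum_aP(a)e^{\varphi_a(y)/\lambda}\le e^{-R}e^{(y-L_{\rm c}+3\eta)/\lambda}+e^{\eta(1-e^{b\eta})/\lambda}.
\]
For large $b$ this is at most $e^{-R}e^{(y-L_{\rm c}+4\eta)/\lambda}$ for all $y>0$. \hfill$\Box$

\section{The sampling procedure}\label{procedure}

We prove Proposition~\ref{upper}. We first need a feasible $Q$ with finite support, $D(Q)<R$ and $\E X\le L_*+\varepsilon$. Start from a nearly optimal pair and a small $\eta>0$. Round $X$ up to a multiple of $\eta$ and cap it at $1/\eta$. This increases $1/X$ by at most $\eta$, so the pair is feasible after multiplying $X$ by $1+\eta$. These steps do not increase $D$. Then mix in, with weight $\eta$, the pair $X=1$, $Y\sim P$. By convexity $D(Q)\le(1-\eta)R$, and every $a\in\Lambda$ has positive probability.

Write $\mathbf x=(x_1,\dots,x_k)$ for a vector of values of $X$, and define
\[
\mu(\mathbf x)=\prod_iQ_X(x_i),\qquad
W_s(\mathbf x)=\prod_iQ_{X|Y}(x_i|\ell_i(s)),\qquad
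v_s=\frac1m\prod_i\frac{Q_Y(\ell_i(s))}{P(\ell_i(s))}.
\]
Let $V=\sum_sv_sW_s$ and $\pi(s|\mathbf x)=v_sW_s(\mathbf x)/V(\mathbf x)$. If $V(\mathbf x)=0$, let $\pi(\cdot|\mathbf x)$ be any distribution. Finally let
\[
|\psi\rangle=\sum_x\sqrt{Q_X(x)}\,|x\rangle|x\rangle,\qquad
|\psi_a\rangle=\sum_x\sqrt{Q_{X|Y}(x|a)}\,|x\rangle|x\rangle .
\]

\begin{center}
\fbox{\begin{minipage}{6in}
{\bf Threshold Sampling Protocol}
\begin{enumerate}
\item Each player, including Player 1, prepares $|\psi\rangle$, keeps the first register and gives the second to Player 1.
\item Player 1 measures the $k$ second registers with the Kraus operators $\sum_{\mathbf x}\sqrt{\pi(s|\mathbf x)}\,|\mathbf x\rangle\langle\mathbf x|$, $s\in[m]$. She announces the result $s$ and returns the registers.
\item Player $i$ tests whether her two registers are in the state $|\psi_{\ell_i(s)}\rangle$. She outputs $s$ if they are, and $\bot$ otherwise.
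\end{enumerate}
\end{minipage}}
\end{center}

\paragraph{Analysis}
Let $Z=\sum_xx|x\rangle\langle x|$ act on the first register. Feasibility says that $a\langle\psi_a|Z^{-1}\otimes I|\psi_a\rangle\le1$, which is equivalent to $a|\psi_a\rangle\langle\psi_a|\preceq Z\otimes I$. Let player $i$ be honest, and let $\omega_s$ be the unnormalized state of her two registers when she is told $s$. Her first register is untouched before the test, so her expected loss is
\[
\sum_s\ell_i(s)\,\langle\psi_{\ell_i(s)}|\omega_s|\psi_{\ell_i(s)}\rangle\le\sum_s\tr[(Z\otimes I)\omega_s]=\E X .
\]
This holds for Player 1 as well.

For the success probability we use the following claim, proved below.

\begin{Claim}\label{covering}
With high probability, $\Delta=\|V-\mu\|_1$ is exponentially small in $k$.
\end{Claim}

In an honest run, $s$ is announced and all tests pass with probability $\alpha_s^2$, where $\alpha_s=\sum_{\mathbf x}\sqrt{\mu(\mathbf x)\pi(s|\mathbf x)W_s(\mathbf x)}$. We have
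\[
\sum_s\sqrt{v_s}\,\alpha_s=\sum_{\mathbf x}\sqrt{\mu(\mathbf x)V(\mathbf x)}\ge1-\Delta,\qquad\sum_sv_s=\|V\|_1\le1+\Delta .
\]
By Cauchy--Schwarz, $\sum_s\alpha_s^2\ge(1-\Delta)^2/(1+\Delta)\ge1-3\Delta$.

In the classical protocol, player $i$ sends a sample $x_i$ of $X$. Player 1 announces an $s$ with $\ell_i(s)\le x_i$ for all $i$, if there is one. Player $i$ outputs $s$ if $\ell_i(s)\le x_i$, and $\bot$ otherwise. Her risk is at most $\E X$. Since $Y\le X$ under $Q$, a suitable $s$ exists whenever $V(\mathbf x)>0$, and this has probability at least $1-\Delta$. This proves Proposition~\ref{upper}.

\medskip
As a final remark, the value $\gamma=R/\ln(1/p)$ of Corollary~\ref{zeroone} can also be approached with success probability $1$ and without $\bot$. Fix a dyadic number $\gamma'=a/2^j<\gamma$. Split the players into groups of size $2^j$, with fewer than $2^j$ left over. In each of $j$ stages, members of a group with the same record of wins and losses are paired. They run the protocol of Proposition~\ref{mochon} with bias $\varepsilon/j$ and announce the result. A player who has no partner, or who detects cheating, records a win. Her rank is her record read as a binary number, with $0$ for a win.

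The committee consists of the leftover players and those of rank less than $a$. Everybody outputs the first outcome that pays $1$ to the whole committee, or her own favourite if there is none. In an honest run each rank occurs once per group, so the committee has at most $\gamma'k+2^j$ members. Every set of this size has such an outcome, except with probability at most $2^k\exp(-mp^{\gamma'k+2^j})=o(1)$. An honest player wins each stage with conditional probability at least $1/2-\varepsilon/j$, and wins only lower her rank. So she is on the committee, and gets payoff $1$, with probability at least $\gamma'-\varepsilon$.

\subsection{Proof of Claim \ref{covering}}

By Bayes' rule, $V(\mathbf x)=\mu(\mathbf x)\cdot\frac1m\sum_sA_s(\mathbf x)$, where $A_s(\mathbf x)=\prod_iQ_{Y|X}(\ell_i(s)|x_i)/P(\ell_i(s))$. For fixed $\mathbf x$, the $A_s(\mathbf x)$ are independent with mean $1$. Fix $R'$ with $D(Q)<R'<R$, and split $A_s$ according to whether $A_s\le e^{R'k}$. The lower part has variance at most $e^{R'k}$. The upper part has mean absolute deviation at most twice its mean. Averaging over $\mathbf x\sim\mu$ gives
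\[
\E\Delta\le\sqrt{e^{R'k}/m}+2\,\pr\Big[\sum_{i=1}^k\ln\frac{Q(Y_i|X_i)}{P(Y_i)}>R'k\Big],
\]
where the $(X_i,Y_i)$ are independent with law $Q$. The summands are bounded and have mean $D(Q)<R'$, so both terms are exponentially small. Markov's inequality finishes the proof. \hfill$\Box$

\section{The lower bound}\label{bound}

We prove Proposition~\ref{lower}. Call a continuous function $F:[0,\infty)^k\to\mathbb R$ a \emph{quantum potential} if it is operator monotone in each variable when the others are fixed. Call it a \emph{classical potential} if it is nondecreasing and concave in each variable.

\begin{Claim}\label{potential}
For every quantum protocol and quantum potential $F$, the risks and the honest outputs satisfy
\[
F(L_1,\dots,L_k)\ge\E\,F(\ell_1(o_1),\dots,\ell_k(o_k)).
\]
The same holds for classical protocols and classical potentials.
\end{Claim}

The choice $F=\prod_{i\in S}x_i$ gives (\ref{product}). We will build a nonnegative potential that is at least $1/2$ at every outcome, and exponentially small when the risks are low. We may assume $L-\varepsilon\ge0$. Put $\eta=\varepsilon/8$.

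We begin with a change of variable that makes all quantities bounded. Let
\[
\tau(x)=\frac\eta2+\frac{x^\theta}{1+\delta x^\theta},
\]
where $\theta\in(1/2,1)$ is so close to $1$, and $\delta>0$ so small, that $x\le\tau(x)\le x+\eta$ on $[0,1]$. The function $\tau$ is increasing on $[0,\infty)$ and holomorphic on $\Omega$. It maps the upper half-plane into the sector $0\le\arg z\le\theta\pi$. For $v$ in this sector and $u>0$ we have $|u+v|\ge\sin(\theta\pi)\max(u,|v|)$. So $\tau$ maps $[0,\infty)$ and the upper half-plane into the upper half of the compact set
\[
K=\{z:\ \rho_0\le|z|\le\rho_1,\ |\arg z|\le\theta\pi\},\qquad
\rho_0=\frac\eta2\sin\theta\pi,\quad\rho_1=\frac\eta2+\frac1{\delta\sin\theta\pi}.
\]
Let $J=[\rho_0,\rho_1]$, and let $K'\subset\Omega$ be a compact neighbourhood of $K$.

Put $g_a(z)=\varphi_a(z)-z+L$. Choose $B\ge2$ that bounds $|z|$, $|\varphi_a|$, $|\varphi_a'|$, $|g_a|$ and $|g_a'|$ on $K'$ for all $a\in\Lambda$, and let $\beta=1/B^2$. The \emph{score} of outcome $s$ at a point $y\in J^k$ is
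\[
t_s(y)=\sum_ig_{\ell_i(s)}(y_i).
\]
Let $y^*$ be the point with all coordinates $\tau(L-\varepsilon)$. The randomness of the game enters only through the next claim.

\begin{Claim}\label{sparse}
There is a constant $N$ such that, with high probability:
\begin{enumerate}
\item[(i)] at every $y\in J^k$, fewer than $N$ outcomes have $t_s(y)>2\eta k$;
\item[(ii)] $t_s(y^*)\le\eta k$ for every $s$.
\end{enumerate}
\end{Claim}

Fix a game with these properties. Our cutoff is the standard normal distribution function $w$, which is entire. Integrating the normal density along a horizontal line gives, for real $u$ and $v$,
\begin{equation}\label{gauss}
|w(u+iv)|\le e^{v^2/2}w(u),\qquad|1-w(u+iv)|\le e^{v^2/2}w(-u).
\end{equation}
Also $w(u)\le e^{-u^2/2}$ for $u\le0$. Define $F(x)=\Gamma(\tau(x_1),\dots,\tau(x_k))$, where
\begin{equation}\label{Gamma}
\Gamma(y)=e^{\beta\sum_i(y_i-L)}\Big[\,e^{5\beta\eta k}+\sum_se^{\beta t_s(y)}\,w\big(t_s(y)-3\eta k\big)\Big].
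\end{equation}
The first term in the bracket is the baseline. Without the factor $w$, outcome $s$ would contribute the product $\prod_ie^{\beta\varphi_{\ell_i(s)}(y_i)}$ to $\Gamma$.

\begin{Claim}\label{monotone}
For all large $k$, the function $F$ is a quantum potential if the certificate is quantum, and a classical potential if the certificate is classical.
\end{Claim}

\paragraph{Analysis}
Clearly $F\ge0$. We first evaluate $F$ at an outcome $s$, that is, at $y_i=\tau(\ell_i(s))\ge\ell_i(s)$. There
\[
\sum_i(y_i-L)+t_s(y)=\sum_i\varphi_{\ell_i(s)}(y_i)\ge0 .
\]
If $t_s(y)\ge3\eta k$, then the term of $s$ contributes at least $1/2$ to $\Gamma(y)$. Otherwise $\sum_i(y_i-L)\ge-3\eta k$, and the baseline contributes at least $1$. By Claim~\ref{potential}, the success probability of any protocol is therefore at most $2F(L_1,\dots,L_k)$.

Let $c=\beta\eta/2$, and suppose that fewer than $ck$ players have risk greater than $L-\varepsilon$. Raise their risks to $1$ and all other risks to $L-\varepsilon$. This does not decrease $F$. The corresponding point $y$ differs from $y^*$ in fewer than $ck$ coordinates. Since $2Bc\le\eta$, property (ii) gives $t_s(y)\le2\eta k$ for all $s$. Also $\sum_i(y_i-L)\le(\eta-\varepsilon)k+Bck\le-6\eta k$. Hence, for large $k$,
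\[
F(L_1,\dots,L_k)\le e^{-6\beta\eta k}\Big[e^{5\beta\eta k}+m\,e^{2\beta\eta k}e^{-\eta^2k^2/2}\Big]\le2e^{-\beta\eta k}.
\]
The success probability is then at most $4e^{-2ck}<e^{-ck}$. This proves Proposition~\ref{lower}, given the three claims.

\subsection{Proof of Claim \ref{potential}}

\emph{Quantum case.} Let $Z_{i,T}=\sum_s\ell_i(s)\Pi_{i,s}$. The risk $L_i$ is the value of Kitaev's semidefinite program (see \cite[Section 5]{ABDR04}). Its variables are the states of $\mathcal H_i\otimes\mathcal M$ before each move of player $i$. Its constraints say that the reduced state on $\mathcal H_i$ starts as $|0\rangle\langle0|$ and does not change between her moves. Its objective is the final expectation of $Z_{i,T}$. The adversary holds a purification, so he can realize every feasible point.

The dual program minimizes $\langle0|Z_{i,0}|0\rangle$ over Hermitian operators $Z_{i,0},\dots,Z_{i,T-1}$ on $\mathcal H_i$, subject to
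\[
Z_{i,t-1}\otimes I_{\mathcal M}\succeq U_t^\dagger(Z_{i,t}\otimes I_{\mathcal M})U_t\quad\text{if }i_t=i,\qquad Z_{i,t-1}=Z_{i,t}\quad\text{otherwise}.
\]
Large multiples of the identity satisfy the inequalities strictly, so there is no duality gap. Given $\xi>0$, choose for each $i$ a dual solution with $\langle0|Z_{i,0}|0\rangle\le L_i+\xi$. By backward induction, all $Z_{i,t}$ are positive semidefinite.

The operators $Z_{1,t},\dots,Z_{k,t}$ act on different registers, so they commute. Let $|\Psi_t\rangle$ be the honest state after step $t$, and put
\[
\Phi_t=\langle\Psi_t|F(Z_{1,t},\dots,Z_{k,t})|\Psi_t\rangle .
\]
Consider a step $t$ with $i_t=i$. Let $E_{\mathbf z}$ be the joint eigenprojections of the $Z_{j,t}=Z_{j,t-1}$, $j\ne i$. They commute with $U_t$. Let $f_{\mathbf z}$ be $F$ as a function of its $i$th variable, with the others fixed at the eigenvalues $\mathbf z$. By operator monotonicity,
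\[
U_t^\dagger F(Z_{1,t},\dots,Z_{k,t})U_t=\sum_{\mathbf z}E_{\mathbf z}\otimes f_{\mathbf z}\big(U_t^\dagger(Z_{i,t}\otimes I)U_t\big)\preceq\sum_{\mathbf z}E_{\mathbf z}\otimes f_{\mathbf z}(Z_{i,t-1}\otimes I).
\]
So $\Phi_t\le\Phi_{t-1}$. Now $\Phi_T$ is the right side of the claim. The initial state is a product, so $\Phi_0$ is the expectation of $F$ at independent random variables with means at most $L_i+\xi$. Jensen's inequality in each variable gives $\Phi_0\le F(L_1+\xi,\dots,L_k+\xi)$. Let $\xi\to0$.

\emph{Classical case.} Treat each output as a last message with no receiver. The view of a player is the list of messages she has sent and received. Since coins are private, the law of her next message given the whole transcript depends only on her view. Let $x_i$ be the largest conditional expected loss that the others can force on player $i$ from her current view. Initially $x_i=L_i$, and at the end $x_i=\ell_i(o_i)$.

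When player $i$ sends a message in an honest run, the conditional mean of her new $x_i$ equals the old one. The value $x_j$ of a receiver does not increase, because the old value is a maximum over all messages she could receive. The other values do not change. So $F(x_1,\dots,x_k)$ is a supermartingale. \hfill$\Box$

\subsection{Proof of Claim \ref{sparse}}

Fix $y\in J^k$. By (\ref{cert}) and independence, $\E\,e^{t_s(y)/\lambda}\le e^{-Rk}$. So $\pr[t_s(y)>\eta k]\le e^{-\eta k/\lambda}/m$, and a union bound at $y^*$ gives (ii).

Different outcomes are independent, so at least $N$ of them have $t_s(y)>\eta k$ with probability at most $e^{-N\eta k/\lambda}$. Choose a constant number $C$ of points in $J$ such that every point of $J$ is within $\eta/B$ of one of them. Moving each coordinate of $y$ to the nearest chosen point changes every score by at most $\eta k$. So (i) fails with probability at most $C^ke^{-N\eta k/\lambda}$. This tends to $0$ if $N>\lambda\ln C/\eta$. \hfill$\Box$

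\subsection{Proof of Claim \ref{monotone}}

Fix $i$ and the coordinates $y_j\in J$ for $j\ne i$, and let $y_i=z$ range over $K'$. All estimates below are uniform in these choices. Write $t_s=d_s+g_{\ell_i(s)}(z)$, where $d_s$ is real and does not depend on $z$. Then $|t_s-d_s|\le B$. Let $T_s=e^{\beta t_s}w(t_s-3\eta k)$. We divide the outcomes into three classes and apply (\ref{gauss}), for large $k$.
\begin{itemize}
\item If $d_s\le2\eta k+B$, then
\[
|T_s|\le e^{\beta(2\eta k+2B)+B^2/2-(\eta k-2B)^2/2}\le1/m .
\]
\item If $d_s>4\eta k$, then $d_s-B-3\eta k\ge d_s/5$, and so
\[
|T_s-e^{\beta t_s}|\le e^{\beta(d_s+B)+B^2/2-d_s^2/50}\le1/m .
\]
\item The remaining outcomes have $t_s>2\eta k$ at every $z\in J$. By (i) there are fewer than $N$ of them. Each has $|T_s|\le e^{\beta(4\eta k+B)+B^2/2}$.
\end{itemize}
The bracket in (\ref{Gamma}) is therefore
\[
e^{5\beta\eta k}+\sum_{s:\,d_s>4\eta k}e^{\beta t_s}+O(e^{4\beta\eta k}).
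\]
Note that $e^{\beta z}e^{\beta t_s}=e^{\beta(d_s+L)}e^{\beta\varphi_{\ell_i(s)}(z)}$. So, up to a positive factor that does not depend on $z$, the function $\Gamma$ equals
\[
H(z)=e^{\beta z}+r(z)+\sum_{a\in\Lambda}c_a\,e^{\beta\varphi_a(z)} .
\]
Here $c_a\ge0$, and $r$ is holomorphic on $\Omega$, real on $(0,\infty)$, and $O(e^{-\beta\eta k})$ on $K'$. By Cauchy's estimates, $r'$ and $r''$ are $O(e^{-\beta\eta k})$ on $K$. It remains to check the required property of $H\circ\tau$.

\emph{Quantum case.} Let $z\in K$ have argument $\alpha\in[0,\theta\pi]$. Since $0\le\beta\,\im\varphi_a(z)\le1$, we have $\im e^{\beta\varphi_a(z)}\ge0$. Since $\beta|z|\le1$ and $\theta<1$,
\[
\im e^{\beta z}\ge e^{-1}\sin(\beta\rho_0\sin\alpha)\ge c_0\,\alpha
\]
for a constant $c_0>0$. The circular arc from $|z|$ to $z$ lies in $K$, and $r(|z|)$ is real. Hence
\[
|\im r(z)|\le\rho_1\alpha\max_K|r'|\le c_0\,\alpha
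\]
for large $k$. So $\im H\ge0$ on the upper half of $K$, and $\im H(\tau(x))\ge0$ whenever $\im x>0$. By Proposition~\ref{loewner}, $H\circ\tau$ is operator monotone.

\emph{Classical case.} Let $\kappa=1/B=\beta B\ge2\beta$. On $J$, each $h=e^{\beta\varphi_a}$ satisfies $h'\ge0$ and $h''\le\beta\varphi_a'h'\le\kappa h'$. For large $k$, the function $h=e^{\beta z}+r$ also satisfies $h'\ge0$ and $h''\le2\beta h'\le\kappa h'$. So $H'\ge0$ and $H''\le\kappa H'$ on $J$.

Since $0\le\kappa\,\im\tau\le1$ on the upper half-plane, Proposition~\ref{loewner} shows that $e^{\kappa\tau}$ is concave. That is, $\tau''+\kappa\tau'^2\le0$ on $(0,\infty)$. So $H\circ\tau$ is nondecreasing, and
\[
(H\circ\tau)''\le H'(\tau)\,(\kappa\tau'^2+\tau'')\le0 .
\]
This proves the claim, and with it Theorem 1. \hfill$\Box$

\begin{thebibliography}{ABDR04}
\bibitem[ABDR04]{ABDR04} A. Ambainis, H. Buhrman, Y. Dodis and H. R\"ohrig. Multiparty quantum coin flipping. CCC 2004. arXiv:quant-ph/0304112.
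\bibitem[AH86]{AH86} R. Aumann and S. Hart. Bi-convexity and bi-martingales. \emph{Israel J. Math.} 54, 1986.
\bibitem[AS10]{AS10} N. Aharon and J. Silman. Quantum dice rolling: a multi-outcome generalization of quantum coin flipping. \emph{New J. Phys.} 12, 2010. arXiv:0909.4186.
\bibitem[Aum74]{Aum74} R. Aumann. Subjectivity and correlation in randomized strategies. \emph{J. Math. Econ.} 1, 1974.
\bibitem[Bha97]{Bha97} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem[CGL+18]{CGL18} K.-M. Chung, Y. Guo, W.-K. Lin, R. Pass and E. Shi. Game theoretic notions of fairness in multi-party coin toss. TCC 2018.
\bibitem[Cuf13]{Cuf13} P. Cuff. Distributed channel synthesis. \emph{IEEE Trans. Inform. Theory} 59, 2013.
\bibitem[DHR00]{DHR00} Y. Dodis, S. Halevi and T. Rabin. A cryptographic solution to a game theoretic problem. CRYPTO 2000.
\bibitem[Gan09]{Gan09} M. Ganz. Quantum leader election. arXiv:0910.4952, 2009.
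\bibitem[GVZ06]{GVZ06} R. Gradwohl, S. Vadhan and D. Zuckerman. Random selection with an adversarial majority. CRYPTO 2006.
\bibitem[KZ11]{KZ11} I. Kerenidis and S. Zhang. A quantum protocol for sampling correlated equilibria unconditionally and without a mediator. arXiv:1104.1770, 2011.
\bibitem[Mil20]{Mil20} C. A. Miller. The impossibility of efficient quantum weak coin flipping. STOC 2020.
\bibitem[Moc07]{Moc07} C. Mochon. Quantum weak coin flipping with arbitrarily small bias. arXiv:0711.4114, 2007.
\bibitem[SR02]{SR02} R. Spekkens and T. Rudolph. Quantum protocol for cheat-sensitive weak coin flipping. \emph{Phys. Rev. Lett.} 89, 227901, 2002.
\bibitem[TWS24]{TWS24} S. A. Thyagarajan, K. Wu and P. Soni. Game-theoretically fair distributed sampling. Cryptology ePrint 2024/223.
\bibitem[Wyn75]{Wyn75} A. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21, 1975.
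\end{thebibliography}

\end{document}
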